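# The Asymptotic Low-Degree Minimax Risk of Transfer Learning in Agnostic Linear Classification with Gaussian Features

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when, and by how much, a source task helps a computationally restricted learner in linear classification with $d$-dimensional standard Gaussian features. The source provides $d^b$ samples with logistic labels. The target provides $d^a$ samples with arbitrary labels. Its best homogeneous linear classifier has error at most $\eta$ and makes an angle at most $\pi\Delta$ with the source parameter. We consider learners that access the target through quasi-polynomially many low-degree statistics, a class that includes statistical query algorithms. As $d\to\infty$ and then $a\to\infty$, with $b$ fixed and $\eta a^{-1/3}\le\Delta\le1/2$, their minimax excess error is asymptotic to**

$$\sqrt{\frac{\pi}{32a}\Big[(1-\beta)\kappa_0+\beta\min\{\kappa_0,\sin^2(\pi\Delta)\}\Big]}.$$

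**Here $\beta$ is $2b-1$ clipped to $[0,1]$, $\kappa_0=\min\{1,\Phi^{-1}(\tfrac12+\eta)^2/\log a\}$, and $\Phi$ is the normal distribution function. An ordinary polynomial-time algorithm attains this risk. To first order, the source helps exactly when $b>1/2$ and $\sin^2(\pi\Delta)<\kappa_0$. Even without a source, for fixed $\eta<1/2$ the optimal exponent of $d$ in this model at excess error $\varepsilon$ has order $1/(\varepsilon^2\log(1/\varepsilon))$, rather than $1/\varepsilon^2$.**

## I. Introduction

Transfer learning uses data from a *source* task to reduce the amount of data needed for a *target* task. Mousavi Kalan, Soltanolkotabi and Avestimehr [1] studied it for linear classification with Gaussian features. They measured the distance between two tasks by the angle between their parameters, and proved minimax lower bounds in terms of this distance and the two sample sizes. Their target labels follow a logistic model, and their learner has unlimited computation.

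Real labels need not follow the model that is fitted to them. When the labels are arbitrary, the main obstacle is computation. Exhaustive search comes within $\varepsilon$ of the best linear classifier with $O(d/\varepsilon^2)$ samples, whereas statistical query algorithms have complexity $d^{\Theta(1/\varepsilon^2)}$ [8]–[10]. The questions of [1] therefore become questions about an exponent. Can a source task lower it? How close must the source be, and how many source samples are needed?

In this paper we answer these questions for Gaussian features and learners based on low-degree statistics, in the limit of large dimension followed by high accuracy. We prove a lower bound for all such learners, and give a polynomial-time algorithm that matches it, including the leading constant. Three conclusions follow.

First, if nothing is assumed about the target error, a source with $d$ samples multiplies the exponent by $\sin^2(\pi\Delta)$. Second, the gain begins at $\sqrt d$ source samples, far too few to learn the source task itself. Third, a target whose error is bounded away from $1/2$ serves as its own source. This saves a logarithmic factor in the exponent, and it determines the distance below which an external source is useful.

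## II. Prior Works

Most of the theory of transfer learning is statistical. [2] bounds the target error through a discrepancy between domains, and [3] derives minimax rates in terms of a transfer exponent. For linear classifiers, [1] introduces the angular distance used here, and [4] computes the asymptotic error of specific transfer procedures. [5] studies the cost of not knowing the distances of several sources.

A few works establish algorithmic benefits of a source. [6] shows that a weakly correlated initialization lowers the sample complexity of stochastic gradient descent for a single-index model with a known link. [7] uses source samples as a warm start for biased halfspaces under random classification noise. Both assume a specific model for the target labels.

For arbitrary labels and no source, [8], [9] learn Gaussian halfspaces with complexity $d^{O(1/\varepsilon^2)}$. Recent extensions treat other classes [11] and proper learners [12]. [10] proves a statistical query lower bound of $d^{\Omega(1/\varepsilon^2)}$, using targets whose optimal error is close to $1/2$. For the uniform distribution on the sphere, [13] uses localization to reach $1+\mu$ times the optimal error with exponent $O(\mu^{-2}\log^3(1/\mu))$. To our knowledge, these works neither determine the effect of a source on the exponent nor obtain an exponent $o(1/\varepsilon^2)$ at a fixed noise level.

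Several of our tools come from earlier work. Dimension reduction by moment matrices, and the averaging of a halfspace into affine halfspaces, appear in [14]. Iterative growth of a subspace and quadratic statistics of Hermite tensors appear in [15], [16]. The passage from weighted polynomials to band-limited functions is classical [17], [18]. Hard instances are obtained by duality in [10] and from periodic labels in [19]. Our query lower bound follows the pairwise correlation method of [20], [21].

## III. Problem Formulation

### A. Transfer Learning Model

In both tasks $x\sim\mathcal N(0,I_d)$ and $y\in\{-1,1\}$. There are $n_S=\lceil d^b\rceil$ source samples and $n_T=\lceil d^a\rceil$ target samples, all independent. As in [1], the source labels satisfy

$$\mathrm{Prob}(y=1\mid x)=\frac1{1+\exp(-\theta_S\cdot x)},\qquad|\theta_S|=1.$$

The target distribution $\mathbb Q$ has an arbitrary conditional law of $y$ given $x$. Define

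$$\mathrm{err}(h)=\mathbb Q\{h(x)\ne y\},\qquad\mathrm{opt}=\min_{|\theta|=1}\mathrm{err}\big(\mathrm{sgn}(\theta\cdot x)\big).$$

A minimizer $\theta_T$ is called a target parameter.

**Definition 1.** *(Transfer distance [1]) Let $\rho(\theta_S,\theta_T)=\frac1\pi\arccos(\theta_S\cdot\theta_T)$. The class $\mathcal C_d(\Delta,\eta)$ consists of the pairs $(\theta_S,\mathbb Q)$ such that $\mathrm{opt}\le\eta$ and some target parameter satisfies $\rho(\theta_S,\theta_T)\le\Delta$.*

The choice $\eta=1/2$ places no restriction on the error.

### B. Minimax Framework

Let $D=\lceil\log^2d\rceil$. A *statistic of degree $D$* is a function $S$ of the target sample that is a sum of terms, each depending on at most $D$ samples. Each term must be square integrable in the features for every value of the labels.

**Definition 2.** *(Low-degree learner) The learner sees the whole source sample, and may use randomness and unlimited computation. It adaptively submits at most $2^D$ statistics of degree $D$. For each statistic $S$, an oracle returns a number within $\sqrt{\mathrm{Var}_{\mathbb Q}S}$ of $\mathbb E_{\mathbb Q}S$. The learner then outputs an arbitrary classifier $\hat h$.*

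Every statistical query algorithm with tolerance $n_T^{-1/2}$ and at most $2^D$ queries is such a learner. The definition also allows adaptive queries of U-statistics and low-degree polynomials of the data. The minimax risk is

$$\mathcal R_d=\inf_{\text{learner}}\ \sup_{(\theta_S,\mathbb Q)\in\mathcal C_d(\Delta,\eta),\ \text{oracle}}\ \big(\mathbb E\,\mathrm{err}(\hat h)-\mathrm{opt}\big).\tag{1}$$

**Remark 1.** *For $a>1$, empirical risk minimization over all halfspaces has vanishing excess error without a source. A positive limit in (1) is therefore a computational effect. Our lower bound is unconditional for Definition 2. We do not prove it for all polynomial-time algorithms.*

## IV. Main Results

Let $q_\eta=\Phi^{-1}(\frac12+\eta)$, with $q_{1/2}=\infty$. Define

$$\beta=\min\{1,(2b-1)_+\},\qquad\kappa_0=\min\Big\{1,\frac{q_\eta^2}{\log a}\Big\},$$

$$\kappa=(1-\beta)\kappa_0+\beta\min\{\kappa_0,\sin^2(\pi\Delta)\},\qquad R_*=\sqrt{\frac{\pi\kappa}{32a}}.$$

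**Theorem 1.** *Consider the model of Section III. For every $b\ge0$ and $\delta>0$ there is $a_0$ such that, for all $a\ge a_0$, $\eta\in(0,\frac12]$ and $\Delta\in[\eta a^{-1/3},\frac12]$,*

$$(1-\delta)R_*\le\liminf_{d\to\infty}\mathcal R_d\le\limsup_{d\to\infty}\mathcal R_d\le(1+\delta)R_*.$$

*The upper bound is also attained by an algorithm that uses the samples themselves, performs $O(n_T^3)$ arithmetic operations, and outputs a linear classifier with an intercept.*

The constant in the running time does not depend on $d$, but it is very large. Theorem 1 has three regimes:

- **Distant or small source** ($\sin^2(\pi\Delta)\ge\kappa_0$ or $b\le1/2$). Here $\kappa=\kappa_0$, and the source has no first-order effect. For a distant source this remains true even if $\theta_S$ is revealed.
- **Close source of intermediate size** ($\sin^2(\pi\Delta)<\kappa_0$ and $1/2<b<1$). Here $\kappa=(2-2b)\kappa_0+(2b-1)\sin^2(\pi\Delta)$. The source sample spans a vanishing fraction of the feature space, yet it saves a power of $d$ in target samples.
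- **Close and large source** ($\sin^2(\pi\Delta)<\kappa_0$ and $b\ge1$). Here $\kappa=\sin^2(\pi\Delta)$. The noise level and further source samples have no first-order effect.

**Corollary 1.** *Fix $b\ge0$ and $\Delta,\eta\in(0,\frac12]$. Let $a(\varepsilon)=\inf\{a:\limsup_d\mathcal R_d\le\varepsilon\}$. As $\varepsilon\to0$,*

$$a(\varepsilon)\sim\begin{cases}\dfrac{\pi}{32}\cdot\dfrac{1-\beta\cos^2(\pi\Delta)}{\varepsilon^2},&\eta=\frac12,\\[3mm]\dfrac{\pi}{64}\cdot\dfrac{q_\eta^2}{\varepsilon^2\log(1/\varepsilon)},&\eta<\frac12.\end{cases}$$

The corollary follows by inverting Theorem 1, since $\mathcal R_d$ is nonincreasing in $a$. In the second case a source at a fixed distance is eventually a distant source. The critical value of $\sin^2(\pi\Delta)$ is asymptotic to $q_\eta^2/(2\log(1/\varepsilon))$.

## V. Proof of Theorem 1

The proof distinguishes three kinds of directions. A direction that has already been found can be used to any polynomial degree for free. Each degree in the source direction costs a factor $d^{(1-\beta)/2}$ in target samples. Each degree in any other direction costs $d^{1/2}$.

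Section V-A solves the resulting approximation problem. Sections V-B and V-C prove the upper bound, and Sections V-D and V-E prove the lower bound.

Write $\varphi=\pi\Delta$, $\lambda=1-\beta$, $\mathrm{cor}(h)=\mathbb E_{\mathbb Q}[yh(x)]$ and $c_T=1-2\,\mathrm{opt}$. Fix $\delta\in(0,1/4]$. It suffices to prove the theorem with factors $1\pm O(\delta)$.

Constants $c,C$ depend only on $b$ and $\delta$. The notation $o(\cdot)$ refers to $a\to\infty$, uniformly in the remaining parameters, and $o_d(1)$ refers to $d\to\infty$. We write $\gamma$ for the standard normal density, $\|\cdot\|_1$ for the Gaussian $L^1$ norm, and $P_V$ for projection onto $V$.

For independent standard normals $Z,Z'$ and $\psi\in[0,\pi/2]$, polar coordinates give

$$W(q,\psi):=\mathrm{Prob}\{q<|Z|<|Z'|\tan\psi\}=\frac2\pi\int_0^\psi\exp\Big(-\frac{q^2}{2\sin^2\alpha}\Big)d\alpha.\tag{2}$$

### A. Polynomials of Bounded Cost

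Give the coordinates $x_0,x_1,x_2$ of $\mathbb R^3$ the weights $0,\lambda,1$. The *cost* of $x_0^lx_1^ix_2^j$ is $\lambda i+j$. Let $\mathcal P_k$ be the span of the monomials of cost at most $k$. Below we always have $k=2a+O(1)$.

Write $x'$ for the coordinates of weight zero and $x''$ for the others. Put $\|\xi\|_\lambda^2=\lambda\xi_1^2+\xi_2^2$. On the space of $x''$, this norm is equivalent to the Euclidean norm.

**Lemma 1.** *Let $k$ be large and let $\xi$ lie in the space of $x''$.*

*(a) If $\|\xi\|_\lambda^2\le(2-\delta)k$, there is a complex polynomial $p_\xi(x'')$ of cost at most $k$, continuous in $\xi$, with $\|e^{\mathrm i\xi\cdot x''}-p_\xi\|_1\le e^{-ck}$.*

*(b) If $\|\xi\|_\lambda^2\ge(2+\delta)k$, every polynomial $p(x'')$ of cost at most $k$ satisfies $|\mathbb E[p\,e^{\mathrm i\xi\cdot x''}]|\le e^{-c|\xi|^2}\|p\|_1$.*

*Proof.* Let $\chi_\alpha$ be the product Hermite functions in $x''$, orthonormal for Lebesgue measure [22]. They are uniformly bounded eigenfunctions of the Fourier transform, and $\int|\chi_\alpha|$ grows at most polynomially in $\alpha$. A polynomial $p$ has cost at most $k$ exactly when $p\,e^{-|x''|^2/2}$ is a combination of the $\chi_\alpha$ with $\mathrm{cost}(\alpha)\le k$.

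(a) The Hermite generating function gives

$$e^{\mathrm i\xi\cdot x''-|x''|^2/2}=\sum_\alpha c_\alpha\chi_\alpha,\qquad|c_\alpha|^2=C\prod_le^{-\xi_l^2/2}\frac{(\xi_l^2/2)^{\alpha_l}}{\alpha_l!}.$$

For $\tau>0$, the Poisson moment generating function yields

$$\sum_\alpha|c_\alpha|^2e^{2\tau\,\mathrm{cost}(\alpha)}\le C\exp(\tau e^{2\tau}\|\xi\|_\lambda^2).$$

By Cauchy–Schwarz, the terms of cost above $k$ have total integral norm at most $k^C\exp(\frac12\tau e^{2\tau}\|\xi\|_\lambda^2-\tau k)$. Discard these terms and take $\tau$ to be a small constant.

(b) Each coefficient of $p\,e^{-|x''|^2/2}$ is at most $C\|p\|_1$ in modulus. The expectation is therefore at most $C\|p\|_1\sum_{\mathrm{cost}(\alpha)\le k}|\chi_\alpha(\xi)|$ in modulus. In one dimension, Mehler's formula reads

$$\sum_ne^{-2\tau n}\chi_n(t)^2=C_\tau e^{-t^2\tanh\tau}.$$

Use Cauchy–Schwarz and $\tanh(\lambda\tau)\ge\lambda\tanh\tau$. The sum over $\alpha$ is then at most $k^C\exp(\tau k-\frac12\|\xi\|_\lambda^2\tanh\tau)$. Again take $\tau$ small. ∎

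For a function $f$ on $\mathbb R^3$, write $\bar f=\mathbb E[f\mid x_0]$.

**Lemma 2.** *For large $k$, every unit vector $\nu\in\mathbb R^3$ and $h=\mathrm{sgn}(\nu\cdot x)$ satisfy*

$$\inf_{p\in\mathcal P_k}\|(h-\bar h)-(p-\bar p)\|_1\le(1+2\delta)\,\|\nu\|_\lambda\sqrt{\frac\pi{4k}}.$$

*Proof.* If $\|\nu\|_\lambda=0$, then $h$ depends only on $x'$, and the claim follows from the density of polynomials. Otherwise define $\sigma>0$ by $\sigma^2\|\nu\|_\lambda^2=(2-2\delta)k$. Put $N=|\nu''|$ and $\omega=\sigma N$, so that $\omega\asymp\sqrt k$.

We use a classical result [18]. There is a bounded, odd, real entire function $F$, with Fourier transform supported in $[-1,1]$, such that $F_0=\mathrm{sgn}-F$ satisfies $\int|F_0|=\pi$. For $h_\sigma=F(\sigma\nu\cdot x)$ this gives

$$\|h-h_\sigma\|_1\le\frac{\pi\gamma(0)}\sigma=\frac{\sqrt{\pi/2}}\sigma.\tag{3}$$

*Replacing $h_\sigma$ by a polynomial.* Write $\nu\cdot x=N(z+t)$, where $z=\nu''\cdot x''/N$ and $t=\nu'\cdot x'/N$. Let $f_t(z)=F(\omega(z+t))-\mathrm{sgn}\,t$. Then

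$$\mathbb E_t|f_t(z)|\le CN(1+|z|).\tag{4}$$

For $N\ge1/2$ this follows from boundedness. For $N<1/2$, the density of $t$ is at most $N$, and $\int|f_t(z)|dt\le2|z|+\pi/\omega$.

Fix a real even Schwartz function $w$ with $w(0)=1$ and Fourier transform supported in $[-1,1]$. By (4), multiplying $f_t(z)$ by $w(z/\omega)$ changes it by at most $CN/\omega^2$ in $\|\cdot\|_1$. Fourier inversion and (4) give

$$f_t(z)w(z/\omega)=\int_{|s|\le\omega+1/\omega}e^{\mathrm isz}m_t(s)\,ds,\qquad\mathbb E_t\int|m_t|\le CN\omega^3.$$

Lemma 1(a) applies to all these frequencies. Replace each exponential by its polynomial, take the real part, and add $\mathrm{sgn}\,t$. The result is a polynomial in $x''$ of cost at most $k$, whose coefficients are integrable functions of $x'$. Approximating the coefficients by polynomials gives $p\in\mathcal P_k$ with

$$\|h_\sigma-p\|_1\le CN/\omega^2=o(1/\sigma).\tag{5}$$

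*The conditional mean.* Let $N_0=(\nu_1^2+\nu_2^2)^{1/2}\ge N$ and $t_0=\nu_0x_0/N_0$. Since $\int F_0=0$,

$$\bar h-\bar h_\sigma=\frac1{\sigma N_0}\int F_0(v)\Big[\gamma\Big(t_0-\frac v{\sigma N_0}\Big)-\gamma(t_0)\Big]dv.$$

The two cases used for (4) also give $\mathbb E|\gamma(t_0-s)-\gamma(t_0)|\le CN_0\min\{1,|s|\}$. Hence

$$\|\bar h-\bar h_\sigma\|_1\le\frac C\sigma\int|F_0(v)|\min\{1,|v|/\omega\}\,dv=o(1/\sigma).$$

Combine this with (3), (5) and $\|\bar h_\sigma-\bar p\|_1\le\|h_\sigma-p\|_1$. ∎

### B. Finding a Subspace

In this subsection and the next, $k=2a-4$. Fix an integer $L$. A list of at most $L$ vectors of norm at most one is *admissible for $V$* if it consists of $i$ copies of $\theta_S$, $j$ arbitrary vectors, and vectors of $V$, with $\lambda i+j\le k$.

**Lemma 3.** *For fixed $L$ and $\zeta>0$, there is a procedure that returns a subspace $\hat V$ of dimension $O(1)$ with the following property. With probability $1-o_d(1)$, uniformly in $(\theta_S,\mathbb Q)$, some nonzero subspace $V\subseteq\hat V$ satisfies*

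$$\big|\mathbb E_{\mathbb Q}\big[y\,(p-\mathbb E[p\mid P_Vx])\big]\big|\le\zeta$$

*for every product $p=\prod_m(v_m\cdot x)$ over a list admissible for $V$. The procedure can be run on the samples in $O(n_T^3)$ operations, or with $O(d^2)$ queries of degree two.*

Implicit constants in this subsection may depend on $a,b,L,\zeta$.

*Proof.* Let $H_t(x)$ be the normalized Hermite tensor of order $t$, and let $\|\cdot\|$ denote the Frobenius norm. We use three standard facts [23]:

- $\mathbb E\langle A,H_t\rangle^2\le\|A\|^2$ for every tensor $A$.
- $\mathbb E[\langle A,H_t\rangle\mid P_Vx]=\langle P_V^{\otimes t}A,H_t\rangle$.
- A product $\prod_m(v_m\cdot x)$ is a linear combination, with bounded coefficients, of Hermite tensors evaluated on sublists of $(v_m)$.

Put $T_t=\mathbb E_{\mathbb Q}[yH_t]$, so that $\|T_t\|\le1$. It suffices to obtain, for a small constant $\zeta'$ and all admissible lists,

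$$|T_t[v_1,\dots,v_t]-T_t[P_Vv_1,\dots,P_Vv_t]|\le(L+2)\zeta'.\tag{6}$$

If $b\le1/2$, then $\lambda=1$. In that case we treat $\theta_S$ as an arbitrary vector and take $i=0$ throughout.

*Using the source.* For $b>1/2$, form $L$ source batches of size $m=\lfloor\min\{n_S,d\}/L\rfloor$. Let $\hat\theta_l$ be the average of $yx/\mu$ over batch $l$, where $\mu=\mathbb E[Z\tanh(Z/2)]>0$. These vectors are independent, with mean $\theta_S$ and covariance at most $I/(\mu^2m)$. In particular, $\mathbb E|\hat\theta_l|^2=O(d^{\lambda/2})$. Expanding in the independent centered errors gives

$$\mathbb E\big\|T_t[\hat\theta_1,\dots,\hat\theta_i,\cdot]-T_t[\theta_S^{\otimes i},\cdot]\big\|^2\le\Big(1+\frac1{\mu^2m}\Big)^i-1=o_d(1).\tag{7}$$

Also, $N_i=\prod_{l\le i}|\hat\theta_l|^2$ is $O(d^{\lambda i/2})$ in probability.

*One round.* Suppose that $V$ is given. Consider all $t\le L$, $i\ge0$ and $j\ge1$ with $i+j\le t$ and $\lambda i+j\le k+1$. Consider also all lists $\mathbf v$ of $t-i-j$ vectors from an orthonormal basis of $V$.

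Let $B$ be the $d\times d^{j-1}$ flattening of $T_t[\mathbf v,\theta_S^{\otimes i},\cdot]$. Let $Y$ be the same flattening of $yH_t(x)[\mathbf v,\hat\theta_1,\dots,\hat\theta_i,\cdot]$.

Condition on $V$ and the source sample. The mean $\tilde B$ of $Y$ satisfies $\|\tilde B-B\|\to0$ in probability, by (7). Moreover, $\mathbb E\langle A,Y\rangle^2\le N_i\|A\|^2$ for every $A$.

Let $\bar Y,\bar Y'$ be averages of $Y$ over two fresh target batches of size $n\asymp n_T$. Summing entrywise variances gives, for any fixed matrix $A$,

$$\mathbb E\|(\bar Y-\tilde B)A^\top\|^2\le\frac{dN_i\|A\|^2}n,\qquad\mathbb E\|\bar Y-\tilde B\|^2\le\frac{d^jN_i}n.$$

Consequently,

$$\mathbb E\|\bar Y\bar Y'^\top-\tilde B\tilde B^\top\|^2\le\frac{2dN_i\|\tilde B\|^2}n+\frac{d^{j+1}N_i^2}{n^2}.\tag{8}$$

The right side tends to zero in probability, because $\lambda i+j\le2a-3$. The left side is the sum of the variances of $d^2$ statistics of degree two. Thus both the samples and the oracle give an estimate of $BB^\top$ with vanishing Frobenius error.

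Symmetrize each estimate and add its top $\lceil1/\tau\rceil$ eigenvectors to $V$. Call the result $V^+$. Since $\mathrm{tr}\,BB^\top\le1$, Weyl's inequality gives $\|(I-P_{V^+})B\|_{\rm op}^2\le2\tau$ with probability $1-o_d(1)$.

Choose $\tau$ so that $L(\dim V)^{L/2}\sqrt{2\tau}\le\zeta'$. Expand in the basis of $V$ and replace one argument at a time. For all lists $\mathbf v$ in $V$ and arbitrary $z_1,\dots,z_j$, all of norm at most one, we obtain

$$\big|T_t[\mathbf v,\theta_S^{\otimes i},z_1,\dots,z_j]-T_t[\mathbf v,\theta_S^{\otimes i},P_{V^+}z_1,\dots,P_{V^+}z_j]\big|\le\zeta'.\tag{9}$$

*Iteration.* Start from any line $V_0$ and set $V_{r+1}=V_r^+$. Return the subspace obtained after $(L+1)\lceil L/\zeta'^2\rceil$ rounds.

The quantity $\sum_{t=1}^L\|P_{V_r}^{\otimes t}T_t\|^2$ is nondecreasing in $r$ and at most $L$. For some $r$, it therefore increases by at most $\zeta'^2$ between $V_r$ and $V_{r+L+1}$. Take $V=V_r$.

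Given an admissible list, use (9) to project its arbitrary vectors onto $V_{r+1}$. Next, regard one copy of $\theta_S$ as an arbitrary vector and project it onto $V_{r+2}$. This is allowed because $\lambda(i-1)+1\le k+1$. Continue with the other copies, using one round for each.

After at most $L+1$ steps, all arguments lie in $V_{r+L+1}$. Projecting them onto $V$ then changes the value by at most $\zeta'$, by the choice of $r$. This proves (6).

Finally, each matrix takes $O(n_Td^j+d^{j+1}+d^3)=O(n_T^3)$ operations to form and diagonalize, and there are $O(1)$ matrices. ∎

### C. Proof of the Upper Bound

Put $\zeta_1=\delta\sqrt{\kappa/k}$. The learner first runs Lemma 3, with $L$ and $\zeta$ specified below. It then takes a finite $L^1$ net of the classifiers $\mathrm{sgn}(v\cdot x-t)$ with $v\in\hat V$ and $t\in\mathbb R$. It estimates their correlations by a fresh batch or by queries, and outputs the best one. With probability $1-o_d(1)$, the output has correlation within $\zeta_1$ of the supremum over this family.

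Let $V$ be as in Lemma 3. Write $P_V\theta_T=u\cos\psi$, with $u$ a unit vector in $V$ and $\psi\in[0,\pi/2]$. We choose orthonormal $e_1,e_2\perp V$ such that

$$\theta_T=\nu_0u+\nu_1e_1+\nu_2e_2.$$

If $|P_{V^\perp}\theta_S|\ge\delta\sin\varphi$, take $e_1$ along $P_{V^\perp}\theta_S$. Then $|\nu_2|$ is the distance from $\theta_T$ to $V+\mathbb R\theta_S$, which is at most $\sin\varphi$. Otherwise choose the vectors so that $\nu_1=0$. In that case $|\nu_2|=\sin\psi\le(1+\delta)\sin\varphi$. Either way,

$$\|\nu\|_\lambda^2=\lambda\sin^2\psi+\beta\nu_2^2\le\lambda\sin^2\psi+\beta\min\{\sin^2\psi,(1+\delta)^2\sin^2\varphi\}.\tag{10}$$

Use the coordinates $(x_0,x_1,x_2)=(u\cdot x,e_1\cdot x,e_2\cdot x)$, and let $h=\mathrm{sgn}(\theta_T\cdot x)$. The map $\nu\mapsto h-\bar h$ is continuous from the unit sphere of $\mathbb R^3$ to $L^1$. Hence a finite subset of $\mathcal P_k$, independent of $d$, attains the infimum in Lemma 2 within $\zeta_1/2$ for every $\nu$. Let $L$ be its largest total degree. When $\nu_1=0$, we average $x_1$ out of the polynomial, which does not increase the error.

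Whenever $x_1$ occurs, substitute $e_1=(\theta_S-P_V\theta_S)/|P_{V^\perp}\theta_S|$. The polynomial $p$ becomes a combination of admissible products, with coefficients bounded independently of $d$. Also $\mathbb E[p\mid P_Vx]=\bar p$. For $\zeta$ small enough, Lemmas 2 and 3 therefore give

$$c_T\le\mathrm{cor}(\bar h)+\mathcal E,\qquad\mathcal E=(1+2\delta)\|\nu\|_\lambda\sqrt{\frac\pi{4k}}+\zeta_1.\tag{11}$$

We now use the bound on the target error to control $\psi$. Let $c_*=\sup_t\mathrm{cor}(\mathrm{sgn}(x_0-t))$. If $c_*>c_T$, the excess error is at most $\zeta_1/2$ and we are done. Assume that $c_*\le c_T$. By the symmetry of a standard normal $Z$,

$$\bar h=\mathbb E_Z\big[\mathrm{sgn}(x_0)\,\mathbf 1\{|x_0|>|Z|\tan\psi\}\big].$$

For fixed $Z$, the function in brackets is the average of $\mathrm{sgn}(x_0\pm Z\tan\psi)$. Its correlation is thus at most $c_*$. It is also at most the Gaussian measure $m(Z)$ of its support.

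The first bound and (11) give $c_T-c_*\le\mathcal E$. Since $c_T\ge1-2\eta=\mathrm{Prob}\{|x_0|>q_\eta\}$, the two bounds together give

$$\mathrm{cor}(\bar h)\le c_T-\mathbb E\,(c_T-m(Z))_+\le c_T-W(q_\eta,\psi).$$

Hence $W(q_\eta,\psi)\le\mathcal E$.

Suppose that $\sin^2\psi>\kappa_0$. Then $\kappa_0=q_\eta^2/\log a$ and $\mathcal E\le3\sin\psi/\sqrt k$. Restrict the integral in (2) to $[(1-\delta)\psi,\psi]$, where $\sin\alpha\ge(1-\delta)\sin\psi$. This gives

$$\frac{2\delta\psi}\pi\exp\Big(-\frac{q_\eta^2}{2(1-\delta)^2\sin^2\psi}\Big)\le\frac{3\sin\psi}{\sqrt k},$$

and therefore

$$\sin^2\psi\le\frac{q_\eta^2}{(1-\delta)^2\log(\delta^2k/25)}.$$

For large $a$ we thus have $\sin^2\psi\le(1+O(\delta))\kappa_0$ in all cases. By (10), $\|\nu\|_\lambda^2\le(1+O(\delta))\kappa$. With probability $1-o_d(1)$, the excess error is at most

$$\frac{\mathcal E+\zeta_1}2\le(1+O(\delta))\sqrt{\frac{\pi\kappa}{16k}}=(1+O(\delta))R_*.$$

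The excess error is bounded, so the same bound holds for the limit superior of its expectation. ∎

### D. A Hard Target

From now on $k=2a+2$. Put $\kappa_1=\min\{\kappa_0,\sin^2\varphi\}$. If $\beta<1$, define a unit vector $\nu$ with nonnegative entries by

$$\nu_1^2=(1-\delta)(\kappa_0-\kappa_1),\qquad\nu_2^2=(1-\delta)\kappa_1.$$

If $\beta=1$, take the same $\nu_2$, set $\nu_1=0$, and reset $\lambda=1$ for the rest of the proof. In both cases $\lambda>0$ and $\|\nu\|_\lambda^2=(1-\delta)\kappa$.

Write $\nu_0=\cos\psi$, and define positive numbers $\sigma,\omega,q_0$ by

$$\sigma^2\|\nu\|_\lambda^2=(2+\delta)k,\qquad\omega=\sigma\sin\psi,\qquad q_0^2=(1+\delta)\sin^2\psi\,\log a.$$

Then $\omega\asymp\sqrt a$ and $q_0^2\le(1-\delta^2)\kappa_0\log a\le q_\eta^2$.

Consider the square wave $g=\mathrm{sgn}\sin(\sigma\nu\cdot x)$. Let $\mathcal U$ be the span of the functions $f(x_0)x_1^ix_2^j$ with $f$ bounded and $\lambda i+j\le k$. Condition on $x_0$ and apply Lemma 1(b) to each term of

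$$g=\frac4\pi\sum_{n\ge1\text{ odd}}\frac{\sin(n\sigma\nu\cdot x)}n.$$

This shows that $|\mathbb E[gp]|\le e^{-ck}\|p\|_1$ for all $p\in\mathcal U$. By the Hahn–Banach theorem, there is a function $g_0$ with $|g_0|\le e^{-ck}$ such that $g-g_0$ is orthogonal to $\mathcal U$. Let $\mathcal S=\{|x_0|\le q_0\}$ and

$$G=\frac{1-\delta}{1+e^{-ck}}\,(g-g_0)\,\mathbf 1_{\mathcal S}.$$

Then $|G|\le1-\delta$, and $G$ is also orthogonal to $\mathcal U$.

Given orthonormal $u,e_1,e_2\in\mathbb R^d$, use the coordinates $(x_0,x_1,x_2)=(u\cdot x,e_1\cdot x,e_2\cdot x)$ and identify $\nu$ with $\nu_0u+\nu_1e_1+\nu_2e_2$. Let $\theta_S$ be the unit vector along $\nu_0u+\nu_1e_1$. Define a reference distribution $\mathbb Q_0$ and a target $\mathbb Q$ by

$$\mathbb E_{\mathbb Q_0}[y\mid x]=\mathrm{sgn}(x_0)\mathbf 1_{\mathcal S^c},\qquad\mathbb E_{\mathbb Q}[y\mid x]=\mathrm{sgn}(x_0)\mathbf 1_{\mathcal S^c}+G.$$

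Under $\mathbb Q_0$, no classifier has correlation above $c_0=\mathrm{Prob}\{|x_0|>q_0\}$.

**Lemma 4.** *For large $a$, we have $(\theta_S,\mathbb Q)\in\mathcal C_d(\Delta,\eta)$ and $c_T-c_0\ge2(1-O(\delta))R_*$.*

*Proof.* Let $\Psi$ be the $2\pi$-periodic function equal to $|v|-\pi/2$ on $[-\pi,\pi]$. It has mean zero and derivative $\mathrm{sgn}\sin v$. For a standard Gaussian vector $x$ in any dimension, a convex set $A$ and any $t$,

$$\big|\mathbb E[\Psi(\xi\cdot x+t)\mathbf 1_A]\big|+\Big|\mathbb E\Big[\frac{\xi\cdot x}{|\xi|}\Psi(\xi\cdot x+t)\mathbf 1_A\Big]\Big|\le\frac C{|\xi|}.\tag{12}$$

Indeed, each line parallel to $\xi$ meets $A$ in an interval. On that interval we integrate by parts, using a bounded antiderivative of $\Psi$.

For a unit vector $\theta$, put $M(\theta)=\mathbb E[g\,\mathbf 1_{\mathcal S}\,\mathrm{sgn}(\theta\cdot x)]$. Since $\sigma g$ is the derivative of $\Psi(\sigma\nu\cdot x)$ in direction $\nu$, we can apply Gaussian integration by parts to $\sigma M(\theta)$. By (12), the interior term is $O(1/\sigma)$, and the boundary terms on $x_0=\pm q_0$ are $O(1/\omega)$. The jump across $\theta\cdot x=0$ remains:

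$$\sigma M(\theta)=-2\gamma(0)(\nu\cdot\theta)\,\mathbb E\big[\Psi(\sigma\nu\cdot x)\mathbf 1_{\mathcal S}\mid\theta\cdot x=0\big]+O(1/\omega).\tag{13}$$

At $\theta=\nu$, the main term is $\sqrt{\pi/2}\;\mathrm{Prob}\{|Z|\sin\psi\le q_0\}=\sqrt{\pi/2}-o(1)$.

The correction $g_0$ changes any correlation by at most $e^{-ck}q_0=o(1/\sigma)$. The region $\mathcal S^c$ contributes $c_0-W(q_0,\psi)$ to the correlation of $\mathrm{sgn}(\nu\cdot x)$. By (2),

$$W(q_0,\psi)\le a^{-(1+\delta)/2}\sin\psi=o(1/\sigma).$$

Therefore

$$c_T\ge\mathrm{cor}(\mathrm{sgn}(\nu\cdot x))\ge c_0+(1-\delta-o(1))\frac{\sqrt{\pi/2}}\sigma.\tag{14}$$

This is the claimed gap. It also gives $\mathrm{opt}\le\eta$, because $c_0\ge1-2\eta$.

It remains to locate a target parameter $\theta_T$. Every $\theta$ has correlation at most $c_0+|M(\theta)|+o(1/\sigma)$. Hence (14) forces $\sigma|M(\theta_T)|\ge1/2$.

Let $\alpha$ be the angle between $\theta_T$ and $\nu$. Applying (12) within the hyperplane $\theta_T\cdot x=0$ bounds the main term of (13) by $C/(\sigma\sin\alpha)$. Thus $\theta_T$ is within angle $C/\sigma$ of $\nu$ or of $-\nu$.

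The second case would give $c_0\le c_T\le-c_0+C/\sigma$. This is impossible for large $a$, since $\sigma\ge\sqrt a$ and $c_0\ge a^{-(1-\delta^2)/2-o(1)}$.

Finally, the angle between $\theta_S$ and $\nu$ is $\arcsin\nu_2\le\sqrt{1-\delta}\,\varphi$. Since $\kappa_0\le C\eta^2$ and $\Delta\ge\eta a^{-1/3}$, we have $1/\sigma\le C\eta/\sqrt a=o(\varphi)$. It follows that $\rho(\theta_S,\theta_T)\le\Delta$. ∎

### E. Proof of the Lower Bound

Fix $u$, and draw $(e_1,e_2)$ uniformly among orthonormal pairs in $u^\perp$. Then $\mathbb Q_0$ is fixed, while $\theta_S$ and $\mathbb Q$ are random.

If $b<1$, let $E$ be the span of the projections of the source features onto $u^\perp$. If $b\ge1$, then $\theta_S=u$, and we let $E=\{0\}$. In both cases the source labels depend on $(e_1,e_2)$ only through $P_Ee_1$.

Let $\mathcal F$ be the information consisting of the source sample and $P_Ee_1$. Below, primes denote a second draw of $(e_1,e_2)$ that is conditionally independent of the first given $\mathcal F$.

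**Lemma 5.** *There is $s>0$, independent of $d$, such that with probability $1-o_d(1)$ over $\mathcal F$,*

$$\mathrm{Prob}\big\{|\mathbb E_x[GG']|>d^{-a-1/2}\ \big|\ \mathcal F\big\}\le e^{-d^s}.$$

*Proof.* Take $s=\lambda/(8(a+1))$. If $b<1$, then $\mathbb E|P_Ee_1|^2=n_S/(d-1)$ and $1-b\ge\lambda/2$. In both cases, $|P_Ee_1|^2\le d^{-\lambda/2+s}$ with probability $1-o_d(1)$. Fix such an $\mathcal F$.

The vector $e_1-P_Ee_1$ is uniform on a sphere of radius at most one, in a space of dimension at least $d/2$. Given $e_1$, the vector $e_2$ is uniform on the unit sphere of $\{u,e_1\}^\perp$.

Let $\Sigma$ be the $2\times2$ matrix with entries $e_l\cdot e_m'$. By concentration on the sphere, outside an event of probability $e^{-d^s}$ we have $|\Sigma_{11}|\le2d^{-\lambda/2+s}$, and the other entries are at most $d^{-1/2+s}$ in modulus. Hence

$$\Sigma=\Gamma\tilde\Sigma\Gamma,\qquad\Gamma^2=\mathrm{diag}(4d^{-\lambda/2+s},\,4d^{-1/2+s}),\qquad\|\tilde\Sigma\|_{\rm op}\le1.$$

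For fixed $x_0$, let $G_t$ be the Hermite coefficient tensors of $G(x_0,\cdot)$, and let $\hat G_{ij}$ be its orthonormal Hermite coefficients. Then

$$|\mathbb E[GG'\mid x_0]|=\Big|\sum_t\langle G_t,\Sigma^{\otimes t}G_t\rangle\Big|\le\sum_t\|\Gamma^{\otimes t}G_t\|^2=\sum_{i,j}\hat G_{ij}^2\,\Gamma_{11}^{2i}\Gamma_{22}^{2j}.$$

We have $\sum\hat G_{ij}^2\le1$, and $\hat G_{ij}=0$ unless $\lambda i+j>2a+2$. For such indices and large $d$,

$$\Gamma_{11}^{2i}\Gamma_{22}^{2j}\le d^{-(\frac12-\frac1{4(a+1)})(\lambda i+j)}\le d^{-a-1/2}.\qquad∎$$

The next lemma shows that the oracle can answer as if the target were $\mathbb Q_0$.

**Lemma 6.** *Let $d$ be large and let $\mathcal F$ satisfy Lemma 5. For each fixed statistic $S$ of degree $D$, with conditional probability at least $1-4^{-D}$,*

$$|\mathbb E_{\mathbb Q}S-\mathbb E_{\mathbb Q_0}S|\le\sqrt{\mathrm{Var}_{\mathbb Q}S}.$$

*Proof.* Write $n=n_T$, and denote the samples by $z_1,\dots,z_n$. Norms and inner products refer to products of $\mathbb Q_0$. We have $d\mathbb Q/d\mathbb Q_0=1+\ell\ge\delta$, where $\ell=yG$. Also $\langle\ell,\ell'\rangle=\mathbb E_x[GG']$.

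Let $S=\sum_{|I|\le D}S_I$ be the Hoeffding decomposition under $\mathbb Q_0$. For a set $J$ of samples, define

$$U_J=\sum_{I\supseteq J}\mathbb E_{\mathbb Q_0}\Big[S_I\prod_{i\in I\setminus J}\ell(z_i)\ \Big|\ z_J\Big].$$

Then $U_\emptyset=\mathbb E_{\mathbb Q}S$. The Hoeffding component of $S$ indexed by $J$ under $\mathbb Q$ is obtained by centering $U_J$ under $\mathbb Q$ in each variable.

Each $U_J$ is centered under $\mathbb Q_0$ in every variable. The one-variable inequality $\mathrm{Var}_{\mathbb Q}f\ge\delta\,\mathrm{Var}_{\mathbb Q_0}f$ therefore tensorizes to give

$$\mathrm{Var}_{\mathbb Q}S\ge\sum_{J\ne\emptyset}\delta^{|J|}\|U_J\|^2.$$

Put

$$v^2=\sum_{I\ne\emptyset}\delta^{|I|}\|S_I\|^2,\qquad X^2=\sum_J\delta^{|J|}\|U_J-S_J\|^2.$$

The difference of the two means is at most $X$, and the standard deviation under $\mathbb Q$ is at least $v-X$. It suffices to show that $X\le v/2$ with the stated probability.

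Let $\vartheta=2D/\delta$ and

$$\Lambda=\sum_{1\le|A|\le D}\vartheta^{|A|/2}\prod_{i\in A}\ell(z_i),\qquad\text{so that}\qquad\langle\Lambda,\Lambda'\rangle=\sum_{t=1}^D\binom nt(\vartheta\langle\ell,\ell'\rangle)^t.$$

By Lemma 5, this inner product is $o_d(1)$ outside an event of probability $e^{-d^s}$. Its modulus is always at most $\exp(O(\log^3d))$. With $m=2D$, we obtain $\mathbb E\langle\Lambda,\Lambda'\rangle^m\le16^{-m}$ for large $d$. Hence, for every fixed $f$,

$$\mathbb E\langle f,\Lambda\rangle^m=\langle f^{\otimes m},\mathbb E\Lambda^{\otimes m}\rangle\le\|f\|^m\big(\mathbb E\langle\Lambda,\Lambda'\rangle^m\big)^{1/2}\le(\|f\|/4)^m.\tag{15}$$

For fixed $J$ and $z_J$, we have $(U_J-S_J)(z_J)=\langle f_{J,z_J},\Lambda\rangle$, where

$$f_{J,z_J}=\sum_{I\supsetneq J}\vartheta^{-|I\setminus J|/2}S_I(z_J,\cdot).$$

Minkowski's inequality in $L^{m/2}$, together with (15), yields

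$$(\mathbb EX^m)^{2/m}\le\frac1{16}\sum_I\delta^{|I|}\|S_I\|^2\sum_{J\subsetneq I}(2D)^{-|I\setminus J|}\le\frac{v^2}{16}.$$

The last step uses $(1+\frac1{2D})^D-1<1$. Markov's inequality now gives $\mathrm{Prob}\{X>v/2\}\le2^{-m}=4^{-D}$. ∎

To conclude, let the oracle answer $\mathbb E_{\mathbb Q_0}S$ whenever this is permitted, and $\mathbb E_{\mathbb Q}S$ otherwise. Condition on $\mathcal F$ and on the randomness of the learner. If the learner always receives $\mathbb E_{\mathbb Q_0}S$, it submits a fixed sequence of at most $2^D$ statistics and outputs a fixed classifier $\hat h$.

Apply Lemma 6 to these statistics and to the sample average of $y\hat h(x)$. By a union bound, with probability $1-o_d(1)$ the learner does output this classifier, and

$$\mathrm{cor}(\hat h)\le c_0+n_T^{-1/2}.$$

By Lemma 4, the random pair $(\theta_S,\mathbb Q)$ always belongs to $\mathcal C_d(\Delta,\eta)$. The average excess error of the learner is at least

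$$\frac{c_T-c_0}2-o_d(1)\ge(1-O(\delta))R_*-o_d(1).$$

The supremum in (1) is at least this average, and the $o_d(1)$ term does not depend on the learner. This completes the proof of Theorem 1. ∎
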